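# WORST-CASE EFFICIENCY OF SMOOTHING KERNELS WHEN THE ERRORS ARE CORRELATED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bounded mean function with bounded $p$th derivative, $p$ even, is estimated at an interior point from equally spaced data. The errors are stationary and Gaussian with fixed variance. Their correlation function may change with $n$, and is restricted only by requiring that the minimax risk tend to zero, more slowly than $n^{-2p}$. Each kernel is used with its best nonrandom bandwidth.

For every symmetric kernel of order at least $p$, under mild continuity and tail conditions, the worst asymptotic ratio of its maximum mean squared error to the minimax linear risk is identified exactly. One process, with zero long-run variance and correlations decaying faster than any power, is least favorable for all these kernels at once. The ratio is finite if and only if the Fourier transform of the kernel has bounded support. Its infimum over kernels lies between 1.52 and 2.01. Among nonnegative kernels, with $p=2$, the minimum is exactly $\pi^4/4$, and up to scale only Bohman's kernel attains it. For kernels of bounded support, a series test determines which logarithmic losses can be achieved.

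Keywords: autocorrelation; band-limited kernel; Favard constant; kernel regression; minimax risk; optimal kernel.

## 1. INTRODUCTION

In kernel regression the bandwidth is usually held to matter a great deal, and the shape of the kernel very little. With independent errors, the quadratic kernel is the best nonnegative kernel (Epanechnikov 1969), and the other common choices are nearly as good (Gasser and Müller 1979; Armstrong and Kolesár 2020). Altman (1990) showed that summable correlations multiply the leading variance term by $1+2S_\rho$, where $S_\rho$ is the sum of the correlations at positive lags. This factor does not involve the kernel, so she concluded that the optimal shapes are unchanged.

That argument needs summability, and it needs $1+2S_\rho>0$. Suppose the errors are $z_j-2z_{j-1}+z_{j-2}$, with $z_j$ Gaussian white noise, and the mean has two bounded derivatives. Section 7 shows that the minimax risk is then of order $n^{-20/9}$, while the quadratic kernel cannot do better than order $n^{-2}$ at any bandwidth.

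The example suggests three questions. Is any single kernel nearly optimal for all correlation functions? If so, how nearly? What is lost by insisting, as Altman does, on bounded support?

The model is

$$y_j=f(j/n)+\epsilon_{n,j},\qquad j=1,\dots,n. \tag{1}$$

A point $x\in(0,1)$ and an even integer $p\ge2$ are fixed. The estimator of $f(x)$ is that of Priestley and Chao (1972),

$$\sum_{j=1}^n w_jy_j,\qquad w_j=\frac1{n\lambda}K\Big(\frac{j/n-x}{\lambda}\Big). \tag{2}$$

The class $\mathcal K$ consists of the kernels with these properties:

K1) $K$ is even, and is either continuous, or Riemann integrable with bounded support.

K2) $|K(t)|\le C(1+|t|)^{-p-2}$ for some $C$.

K3) $\int K=1$, and $\int t^lK(t)\,dt=0$ for $1\le l<p$.

It contains all of Altman's kernels of order $p$. Write $K_s(t)=s^{-1}K(t/s)$ and

$$\hat K(\omega)=\int K(t)\cos(\omega t)\,dt,\qquad T_K=\sup\{\omega:\hat K(\omega)\ne0\}.$$

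The kernel is *band-limited* if $T_K<\infty$. A kernel of bounded support is never band-limited, since its transform is entire.

Taylor's formula with integral remainder gives an even integrable function $\mu_K$ such that

$$g(0)-\int Kg=(-1)^{p/2}\int\mu_K\,g^{(p)},\qquad 1-\hat K(\omega)=\omega^p\hat\mu_K(\omega), \tag{3}$$

whenever $g^{(p-1)}$ is Lipschitz. The *bias constant* is $b_K=\int|\mu_K|>0$. If $p=2$ and $K\ge0$, then $b_K=\frac12\int t^2K(t)\,dt$.

## 2. MODELS

For each $n$, the errors are a segment of a stationary Gaussian sequence with mean zero, variance $\sigma^2>0$ and correlation function $\rho_n$. As in Altman's model, $\sigma^2$ is fixed and $\rho_n$ may vary with $n$. Her summability conditions, D and E, are not assumed. There is a measure $F_n$ of mass $\sigma^2$ on $[0,\pi n]$ with

$$\sigma^2\rho_n(k)=\int\cos(k\omega/n)\,dF_n(\omega),$$

and every such measure can occur.

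The mean belongs to

$$\mathcal F=\{f\in C^p(\mathbb R):|f|\le1,\ |f^{(p)}|\le1\}.$$

The *risk* of an estimator is the supremum over $\mathcal F$ of its mean squared error at $x$. Let $R_n(K,\lambda)$ be the risk of (2), and put $R_n(K)=\inf_{\lambda>0}R_n(K,\lambda)$. Let $R_n^L$ and $R_n^*$ be the infima of the risk over all linear estimators and over all estimators. All three infima are taken with $\rho_n$ known. Thus $R_n(K)/R_n^L$ is the cost of having fixed the shape of the weights in advance.

The sequence $(\rho_n)$ is called *regular* if

$$R_n^*\to0\quad\text{and}\quad n^{2p}R_n^*\to\infty. \tag{4}$$

These conditions play the part of the usual $\lambda\to0$ and $n\lambda\to\infty$.

Several special cases have been studied. Hall and Hart (1990) found optimal rates under long memory, and Feng and Beran (2013) did so for fractional errors, including antipersistent ones. Robinson (2009) showed how the asymptotic variance depends on the kernel in these models. Luati and Proietti (2008) matched kernels to particular covariance structures. For a known Gaussian covariance, the theory of Donoho (1994) describes the minimax linear estimator through a modulus of continuity. These works treat one correlation structure, or one family of power laws, at a time. I know of no earlier determination of the efficiency of a fixed kernel over all correlation functions.

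Band-limited kernels are a familiar means of adapting to the smoothness of the *signal* (for example, Politis and Romano 1999). Here they are forced by the *noise*. Kravitz and Steinerberger (2020) solve a different worst-case problem for averaging weights, in which the support is fixed and the roughness of the output is minimized.

## 3. MINIMAX MEAN SQUARED ERROR

A linear estimator has transfer function $\hat w(\omega)=\sum_jw_je^{i\omega(j/n-x)}$. If $\beta$ is its largest absolute bias over $\mathcal F$, its risk is

$$\beta^2+\int|\hat w|^2\,dF_n. \tag{5}$$

Taking $f$ to be a sinusoid of frequency $\omega$ and arbitrary phase gives

$$|1-\hat w(\omega)|\le\beta\max(1,\omega^p). \tag{6}$$

So an estimator with small bias must let low-frequency noise through. For a nonzero finite measure $G$ with bounded support in $[0,\infty)$, define

$$P(G)=\min_{b\ge0}\Big\{b^2+\int(1-b\omega^p)_+^2\,dG(\omega)\Big\}. \tag{7}$$

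The filter in (7) has the form found by Pinsker (1980) for integrated loss over ellipsoids. Write $b$ for the minimizer, and $v$ for the corresponding value of the integral. The expression in braces is strictly convex and continuously differentiable, with nonpositive derivative at zero. Hence

$$b=\int\omega^p(1-b\omega^p)_+\,dG,\qquad P(G)=b^2+v=\int(1-b\omega^p)_+\,dG. \tag{8}$$

**Theorem 1:** In the model of Section 2, let $P_n=P(F_n)=b^2+v$.

(a) If $P_n\le\frac12$, then $R_n^*\ge b^2+v/4$ and $R_n^L\ge(1-\sqrt{P_n})^2P_n$.

(b) $R_n^*\to0$ if and only if $P_n\to0$. In that case $R_n^L=O(P_n+n^{-2p})$.

Section A.2 of the Appendix gives the proof.

**Corollary (1.1):** A sequence is regular if and only if $P_n\to0$ and $n^{2p}P_n\to\infty$. For a regular sequence,

$$R_n^*\asymp R_n^L\asymp P_n\asymp\inf_{\Omega>0}\{\Omega^{-2p}+F_n[0,\Omega]\}.$$

For the last relation, take $b=\Omega^{-p}$ in one direction and $\Omega=(2b)^{-1/p}$ in the other.

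As an illustration, consider a fixed process whose spectral density is of exact order $\theta^{-2d}$ near $\theta=0$, for any $d<\frac12$. Then $F_n[0,\Omega]\asymp(\Omega/n)^{1-2d}$ for $\Omega\le\pi n$, so

$$R_n^*\asymp n^{-2p(1-2d)/(2p+1-2d)}. \tag{9}$$

For $|d|<\frac12$ this agrees with the rate of Feng and Beran (2013).

## 4. THE WORST CASE FOR A GIVEN KERNEL

The counterpart of (7) for a kernel is

$$Q_K(G)=\min_{s\ge0}\Big\{b_K^2s^{2p}+\int\hat K(s\omega)^2\,dG(\omega)\Big\}.$$

Define

$$\Gamma(K)=\sup_G\frac{Q_K(G)}{P(G)}, \tag{10}$$

where $G$ runs over the nonzero measures with finite support in $(0,\infty)$. Rescaling $K$ does not change $\Gamma(K)$.

The functional $P$ treats (6) as though equality could hold at all frequencies together, so (10) might be expected to overstate the loss. The next theorem shows that it does not.

**Theorem 2:** In the model of Section 2, the following hold.

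(a) For every $K\in\mathcal K$ and every regular sequence,

$$\limsup_{n\to\infty}R_n(K)/R_n^L\le\Gamma(K). \tag{11}$$

(b) There is one correlation function $\rho$, depending on neither $n$ nor $K$, which is regular and gives equality in (11) for every $K\in\mathcal K$. It has $1+2S_\rho=0$, and $\rho(k)=O(k^{-m})$ for every $m$.

(c) If $K\in\mathcal K$ and $0<\gamma<\Gamma(K)$, there is a regular sequence with $\liminf R_n(K)/R_n^L>\gamma$. Its errors are white noise plus a fixed number of random sinusoids, whose frequencies depend on $n$ and whose variances tend to zero.

The proof is given in Section A.3. The process in (b) satisfies Altman's conditions D and E.

The idea behind the lower bounds is as follows. Suppose the noise is concentrated near finitely many rationally independent frequencies. An estimator that knows them can correct its estimate at $x$ with $p$th derivatives of the smoothed data at two other points. Kronecker's theorem places those points so that the correction has the right phase at every noise frequency. A kernel chosen in advance has only its bandwidth to adjust.

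**Corollary (2.1):** A kernel $K\in\mathcal K$ has $R_n(K)=O(R_n^*)$ for every regular sequence if and only if it is band-limited. Moreover,

$$\Gamma(K)\ge b_K^2T_K^{2p}, \tag{12}$$

and if $T_K\le1$, then

$$\Gamma(K)\le\sup_{0\le\omega<1}\Big\{b_K^2\omega^p+\frac{\hat K(\omega)^2}{1-\omega^p}\Big\}<\infty. \tag{13}$$

Inequalities (12) and (13) are proved in Lemma A.1. The first assertion then follows from Theorem 2 and Corollary 1.1. In particular, $\Gamma(K)=\infty$ for every kernel of bounded support, and for the Gaussian kernel when $p=2$.

## 5. SELECTING A KERNEL

Let $\Gamma_p=\inf_{K\in\mathcal K}\Gamma(K)$. The Favard constant of even order $p$ is

$$A_p=\frac4\pi\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^{p+1}},\qquad\frac{\pi^2}8=A_2\le A_p<\frac4\pi.$$

**Theorem 3:** $\Gamma_p^{1/2}$ is the infimum of those $\kappa$ for which some $K\in\mathcal K$ satisfies

$$b_K\le\kappa,\qquad|\hat K(\omega)|\le\kappa(1-\omega^p)_+\ \text{ for all }\omega. \tag{14}$$

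For every even $p$,

$$1.52<A_p^2\le\Gamma_p<2.01,$$

and $\Gamma_2<1.83$.

The upper bounds use a smoothed version of the classical multiplier of Favard (1937) and Akhiezer and Krein (1937). For $p=2$ that multiplier is $z^2\cos z/\sin^2z$, with $z=\pi\omega/2$ and $|\omega|\le1$.

For nonnegative kernels, the class in which the quadratic kernel is classically optimal, there is a closed-form answer. The kernel of Bohman (1960) is

$$B(t)=\frac{4\pi\cos^2(t/2)}{(\pi^2-t^2)^2}.$$

Its transform is $(1-\omega)\cos\pi\omega+\pi^{-1}\sin\pi\omega$ on $[0,1]$, and is zero for $\omega>1$.

**Theorem 4:** Let $p=2$. Then $\Gamma(B)=\pi^4/4$, and $\Gamma(K)>\pi^4/4$ for every nonnegative $K\in\mathcal K$ that is not a rescaling of $B$. Furthermore, for every regular sequence,

$$\limsup R_n(B)/R_n^*\le\pi^4/4.$$

Since $R_n^*\le R_n^L$, the constant $\pi^4/4\approx24.35$ is also exact when the comparison is with all estimators, linear or not. Theorems 3 and 4 are proved in Section A.4. Together they show that allowing negative weights improves the worst case by a factor of more than 13.

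## 6. KERNELS WITH BOUNDED SUPPORT

By Corollary 2.1, a kernel of bounded support must sometimes lose an unbounded factor. The next result determines how slowly that factor can grow.

**Theorem 5:** Let $\psi$ be positive and nondecreasing on $[0,\infty)$. There is a $K\in\mathcal K$ of bounded support such that

$$R_n(K)=O\big(R_n^*\,\psi(\log(1/R_n^*))^{2p}\big)\quad\text{for every regular sequence} \tag{15}$$

if and only if $\sum_m1/\psi(m)<\infty$. When the series converges, $K$ may be taken infinitely differentiable, of order exactly $p$, and supported in $(-\frac12,\frac12)$.

So within Altman's class of kernels, the loss can be held to $\log^{2p+\delta}(1/R_n^*)$ for any $\delta>0$, but not to $\log^{2p}(1/R_n^*)$. The three second-order kernels in her simulations can lose much more.

**Corollary (5.1):** Let $p=2$. For the quadratic kernel, and for the triangular kernel, there is a regular sequence with $R_n(K)\ge c(R_n^*)^{1/2}$ for some $c>0$ and all large $n$. For the uniform kernel the same holds with exponent $1/3$.

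Both results are proved in Section A.5. The harmonic analysis behind Theorem 5 is due to Ingham (1934) and Paley and Wiener (1934).

## 7. EXAMPLE: TWICE DIFFERENCED ERRORS

Let $p=2$ and $\epsilon_{n,j}=z_j-2z_{j-1}+z_{j-2}$, with $z_j$ Gaussian white noise. The spectral density is of exact order $\theta^4$ at zero, so (9) gives $R_n^*\asymp n^{-20/9}$. Every band-limited kernel in $\mathcal K$ attains this rate.

Now take $K(t)=6(\frac14-t^2)_+$, and any bandwidths for which the risk tends to zero. The weights must sum to $1+o(1)$. If $n\lambda$ were bounded along a subsequence, only a bounded number of consecutive weights would be nonzero, and the variance would stay away from zero. Hence $n\lambda\to\infty$. Lemma A.4(i) then gives $\lambda\to0$ and $\beta\ge c\lambda^2$.

The variance is a constant multiple of the sum of squared second differences of the weights. At the edge of the window, the first difference passes from $0$ to about $6(n\lambda)^{-2}$ in two steps. The risk is therefore at least

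$$c\{\lambda^4+(n\lambda)^{-4}\}\ge2cn^{-2}.$$

## 8. CONCLUSIONS

The kernel shapes that are optimal for independent errors remain so when the correlations are summable and the long-run variance is positive. Over all regular Gaussian error sequences, they do not even retain the minimax rate. A single band-limited kernel comes asymptotically within a factor 2.01 of the minimax linear risk for every such sequence, and no kernel in $\mathcal K$ comes within 1.52.

The results concern an interior point and nonrandom bandwidths. Choosing the bandwidth from the data is a separate problem (Altman 1990; Hall, Lahiri and Polzehl 1995). The unfavorable correlations constructed here oscillate in sign, and no lower bound is claimed for positive correlations. The constant $\Gamma_p$ is characterized by (14), but I have not found its exact value.

## APPENDIX: PROOFS

Constants $c,C>0$ may depend on $p$, $x$, $\sigma$ and the kernel, but not on $n$, $\lambda$ or $F_n$. Fix an even Schwartz function $J$ whose transform equals 1 near zero and vanishes outside $[-1,1]$. Then $J\in\mathcal K$. Also fix an even band-limited Schwartz probability density $H$, such as $J^2/\int J^2$.

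### A.1 Preliminary Lemmas

**Lemma A.1:** Let $K\in\mathcal K$ and $\gamma<\infty$. Then $\Gamma(K)\le\gamma$ if and only if some probability measure $\nu$ on $[0,\infty)$ satisfies

$$b_K^2\int s^{2p}\,d\nu\le\gamma,\qquad\int\hat K(s\omega)^2\,d\nu(s)\le\gamma(1-\omega^p)_+^2\quad(\omega\ge0). \tag{A.1}$$

Any such $\nu$ is carried by $[T_K,\infty)$. Inequalities (12) and (13) hold.

*Proof:* Suppose (A.1) holds, and let $b$ be the minimizer for $G$. Evaluate the expression defining $Q_K(G)$ at $sb^{1/p}$ and average over $\nu$. This gives $Q_K(G)\le\gamma P(G)$.

Conversely, suppose $\Gamma(K)\le\gamma$. Enumerate the positive rationals as $\omega_1,\omega_2,\dots$, and define $z(s)\in\mathbb R^{m+1}$ by

$$z_0(s)=b_K^2s^{2p}-\gamma,\qquad z_i(s)=\hat K(s\omega_i)^2-\gamma(1-\omega_i^p)_+^2\quad(1\le i\le m).$$

We claim that the convex hull of $\{z(s):s\ge0\}$ contains a point with all coordinates below $1/m$. If not, separation gives a probability vector $g$ with $g\cdot z(s)\ge1/m$ for all $s$. All coordinates of $z(s)$ are at least $-\gamma$. So we may increase every $g_i$ slightly, making it positive, and keep $g\cdot z(s)\ge1/(2m)$. The measure $G$ with mass $g_i/g_0$ at $\omega_i$ then satisfies

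$$Q_K(G)>\gamma\Big\{1+\int(1-\omega^p)_+^2\,dG\Big\}\ge\gamma P(G),$$

which is a contradiction.

Thus some probability measure $\nu_m$ satisfies, to within $1/m$, the first inequality in (A.1) and the second at $\omega_1,\dots,\omega_m$. The first inequality makes $(\nu_m)$ tight. A weak limit point satisfies (A.1) at all positive rationals, and hence everywhere by continuity.

By (A.1), for $\nu$-almost every $s$ we have $\hat K(s\omega)=0$ at all rational $\omega\ge1$. This forces $s\ge T_K$, and (12) follows.

Finally, let $T_K\le1$. Take $s=b^{1/p}$ in $Q_K(G)$ and write $u=b\omega^p$. By (8),

$$Q_K(G)\le\int\{b_K^2u(1-u)_++\hat K(u^{1/p})^2\}\,dG,\qquad P(G)=\int(1-u)_+\,dG.$$

Comparing integrands gives (13). The supremum is finite because $\hat K$ is Lipschitz and $\hat K(1)=0$. ∎

**Lemma A.2:** If $K\in\mathcal K$ is band-limited and $\lambda\ge T_K/(\pi n)$, then

$$R_n(K,\lambda)^{1/2}\le\Big\{b_K^2\lambda^{2p}+\int\hat K(\lambda\omega)^2\,dF_n\Big\}^{1/2}+C(\lambda^{p+1}+n^{-p}).$$

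*Proof:* Define $w_j$ by (2) for all integers $j$. Since $x$ is interior, K2 shows that the added weights have absolute sum at most $C\lambda^{p+1}$. They change the bias and the transfer function by at most this amount. It is therefore enough to bound (5) for the extended weights. These satisfy $\sum|w_j|\le C(1+1/(n\lambda))\le C$.

Poisson summation gives $n^{-1}\sum_jg(j/n)=\int g$ whenever $g$ is continuous, is $O(t^{-2})$, and has transform vanishing outside $[-2\pi n,2\pi n]$. Applied to $K_\lambda(t-x)e^{i\omega(t-x)}$, it gives $\hat w(\omega)=\hat K(\lambda\omega)$ for $0\le\omega\le\pi n$.

For $f\in\mathcal F$ put $f_1=J_{1/n}*f$. By (3), $|f-f_1|\le b_Jn^{-p}$. The transform of $K_\lambda(t-x)f_1(t)$ vanishes outside $[-(\pi+1)n,(\pi+1)n]$, so $\sum_jw_jf_1(j/n)=(K_\lambda*f_1)(x)$. Replace $f_1$ by $f$ on both sides and use (3). The absolute bias is then at most $b_K\lambda^p+Cn^{-p}$. The triangle inequality finishes the proof. ∎

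**Lemma A.3:** If $\Gamma(K)<\infty$ and $P_n\to0$, then

$$R_n(K)^{1/2}\le(1+o(1))\{\Gamma(K)P_n\}^{1/2}+O(n^{-p}).$$

*Proof:* Let $b$ be the minimizer for $F_n$, and put $b'=\max\{b,(\pi n)^{-p}\}$. Averaging over the measure $\nu$ of Lemma A.1 shows that, for some $s\ge T_K$, the bandwidth $\lambda=s(b')^{1/p}$ satisfies

$$b_K^2\lambda^{2p}+\int\hat K(\lambda\omega)^2\,dF_n\le\Gamma(K)\{P_n+(\pi n)^{-2p}\}.$$

In particular $\lambda^{p+1}=o(P_n^{1/2}+n^{-p})$. Since $\lambda\ge T_K/(\pi n)$, Lemma A.2 applies. ∎

**Lemma A.4:** Let $K\in\mathcal K$ and $u_j=(j/n-x)/\lambda$. The estimator (2) has the following properties.

(i) If $n\lambda\ge4\sup|K|$, then $\beta\ge c\min(1,\lambda^p)$.

(ii) $|\hat w(\omega)-1|\le\beta+C\omega(\lambda+1/n)$ for $\omega\ge0$.

(iii) Suppose $n\lambda\to\infty$. Suppose also that either $\lambda\to0$, or the support of $K_\lambda(\cdot-x)$ stays inside $(0,1)$. Then $\sum_jw_jg(u_j)\to\int Kg$, uniformly over $g$ with $|g|$ and $|g'|$ below any fixed bound.

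*Proof:* (i) Fix $g\in\mathcal F$ supported in $[-1,1]$, with $0\le g\le g(0)$ and $g(0)>0$. Put $\delta=\min\{1,\lambda/(8\sup|K|)\}$ and $f(t)=\delta^pg((t-x)/\delta)$. Then $f\in\mathcal F$, and

$$\Big|\sum_jw_jf(j/n)\Big|\le f(x)\sup|K|\,\frac{2n\delta+1}{n\lambda}\le\frac{f(x)}2.$$

(ii) By (6), $|\hat w(0)-1|\le\beta$. By K2, $\sum|w_j||j/n-x|\le C\lambda(1+1/(n\lambda))$, and this bounds $|\hat w'|$.

(iii) Consider the step function equal to $K(u_j)$ on $(u_{j-1},u_j]$ for $1\le j\le n$, and zero elsewhere. It tends to $K$ in $L^1$, by K1, K2 and dominated convergence. The oscillation of $g$ on each step is $O(1/(n\lambda))$. ∎

### A.2 Proof of Theorem 1

For $a\ge\max(b,P_n)$ define

$$f_0(t)=a^{-1}\int(1-b\omega^p)_+\cos(\omega(t-x))\,dF_n(\omega).$$

By (8), $\pm f_0\in\mathcal F$ and $f_0(x)=P_n/a$. We restrict attention to these two means, in the spirit of the one-dimensional subproblems of Donoho (1994).

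Let $\Sigma$ be the error covariance matrix, and $\mathbf f$ the vector of values $f_0(j/n)$. For every vector $w$, the Cauchy–Schwarz inequality gives

$$|w'\mathbf f|\le a^{-1}\int(1-b\omega^p)_+|\hat w|\,dF_n\le a^{-1}v^{1/2}(w'\Sigma w)^{1/2}.$$

So $\mathbf f$ lies in the range of $\Sigma$, and $\tau^2=\mathbf f'\Sigma^+\mathbf f\le v/a^2$, where $\Sigma^+$ is the pseudoinverse.

By sufficiency, the experiment with mean $\pm f_0$ reduces to one $N(\pm\tau,1)$ observation. With equal prior weights, the Bayes squared error for the sign is $e^{-\tau^2/2}E\operatorname{sech}(\tau Z)$, with $Z$ standard normal. Since $\operatorname{sech}t\ge e^{-t^2/2}$, we obtain

$$R_n^*\ge(P_n/a)^2\,\phi(v/a^2),\qquad\phi(u)=e^{-u/2}(1+u)^{-1/2}. \tag{A.2}$$

The function $\phi$ is decreasing, and $\phi(1)>0.42$.

Suppose $P_n\le\frac12$. Then $a=\max(b,\sqrt v)\ge(P_n/2)^{1/2}\ge P_n$ is allowed. If $v\le b^2$, put $u=v/b^2$. Then (A.2) gives

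$$R_n^*\ge b^2(1+u)^{3/2}e^{-u/2}\ge b^2(1+\tfrac32u)(1-\tfrac12u)\ge b^2+v/4.$$

If $v>b^2$, it gives

$$R_n^*\ge0.42(b^2+v)^2/v\ge0.42(v+2b^2)\ge b^2+v/4.$$

Next consider a linear estimator. If $\beta\ge\sqrt{P_n}$, its risk is at least $P_n$. Otherwise (6) gives $|\hat w(\omega)|\ge(1-\beta)(1-\beta\omega^p)_+$, and (5) is at least $(1-\beta)^2P_n$. This proves (a).

If $P_n>\frac12$, taking $a=\max(\sqrt{P_n},P_n)$ in (A.2) gives $R_n^*\ge\phi(1)/2$. With (a), this shows that $R_n^*\to0$ implies $P_n\to0$. The rest of (b) is Lemma A.3 with $K=J$. ∎

### A.3 Proof of Theorem 2

Part (a) follows from Lemma A.3, Theorem 1(a) and Corollary 1.1.

For the other parts, let $G^{[h]}$ be $h^{2p}$ times the image of $G$ under $\omega\mapsto\omega/h$. Note that $P(G^{[h]})=h^{2p}P(G)$.

**Lemma A.5:** Along any sequence of sample sizes, let $h\to0$ and $nh\to\infty$. Let $G_n\to G$ weakly, with supports in a fixed bounded interval, and suppose $F_n\ge G_n^{[h]}$. Then $\liminf h^{-2p}R_n(K)\ge Q_K(G)$ for every $K\in\mathcal K$.

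*Proof:* It is enough to consider subsequences and bandwidths for which $R_n(K,\lambda)=O(h^{2p})$ and $\lambda/h\to s\in[0,\infty]$. Lemma A.4(i) excludes $s=\infty$.

We have $\hat w(\omega/h)\to\hat K(s\omega)$ uniformly for bounded $\omega$. This follows from Lemma A.4(ii) if $s=0$, and from Lemma A.4(iii) if $s>0$. The variance is therefore at least $h^{2p}\{\int\hat K(s\omega)^2\,dG-o(1)\}$.

It remains to show that $\liminf\lambda^{-p}\beta\ge b_K$ when $s>0$. Let $g$ be smooth and compactly supported, with $|g^{(p)}|\le1$. For large $n$, the function $\lambda^pg((t-x)/\lambda)$ is in $\mathcal F$. By Lemma A.4(iii), its bias is $\lambda^p\{\int Kg-g(0)+o(1)\}$.

The supremum of $|\int Kg-g(0)|$ over these $g$ is $b_K$. To see this, take a smooth compactly supported $\varphi$ with $|\varphi|\le1$ and $\int\mu_K\varphi$ close to $b_K$. Multiply a $p$-fold antiderivative of $\varphi$ by $\chi(t/M)$, where $\chi$ is a smooth cutoff equal to 1 near zero. For large $M$, the $p$th derivative of the product is $\varphi+O(1/M)$ uniformly. Normalize it and apply (3). ∎

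**Lemma A.6:** Let $G$ be supported on finitely many positive points $\omega_i$ that are linearly independent over the rationals. For every $\eta>0$ there is a band-limited $L\in\mathcal K$ with

$$b_L^2+\int\hat L^2\,dG<P(G)+\eta.$$

*Proof:* The use of independent sets for interpolation is classical (Rudin 1962, Chapter 5). Let $b>0$ be the minimizer for $G$. By Kronecker's theorem, the vectors $(t\omega_i)_i$, $t\in\mathbb R$, are dense modulo $2\pi$. Choose $t$ so that every $\cos(t\omega_i)$ is as close as we wish to $\min\{1,1/(b\omega_i^p)\}$. Define

$$\hat L(\omega)=\hat J(\delta\omega)-b\,\omega^p\cos(t\omega)\,\hat H(\delta\omega).$$

This function is even, smooth and compactly supported, and is $1+O(\omega^p)$ at zero. So $L\in\mathcal K$. Also

$$\hat\mu_L(\omega)=\delta^p\hat\mu_J(\delta\omega)+b\cos(t\omega)\hat H(\delta\omega).$$

Since $\cos(t\omega)\hat H(\delta\omega)$ is the transform of a probability density, $b_L\le b+b_J\delta^p$. As $\delta\to0$, $\hat L(\omega_i)$ tends to $1-b\omega_i^p\cos(t\omega_i)$, which is as close as we wish to $(1-b\omega_i^p)_+$. ∎

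Fix a countable dense subset of $(0,\infty)$ that is linearly independent over the rationals. Let $\mathcal G$ be the countable family of nonzero measures with finitely many atoms, all in this set and of rational mass. Both $P$ and $Q_K$ are continuous in the positions and masses of the atoms, since their minimizers stay bounded when the total mass does. So the supremum in (10) may be taken over $\mathcal G$, for every $K$.

*Proof of (c):* Choose $G\in\mathcal G$, and then $L$ by Lemma A.6, so that $Q_K(G)>\gamma(b_L^2+\int\hat L^2\,dG)$. Put $h=n^{-1/(4p)}$. For large $n$, let $F_n$ be $G^{[h]}$ plus the uniform measure on $[0,\pi n]$ that brings the total mass to $\sigma^2$.

The uniform part contributes $O(1/(nh))=o(h^{2p})$ to $\int\hat L(h\omega)^2\,dF_n$. By Lemma A.2,

$$\limsup h^{-2p}R_n^L\le b_L^2+\int\hat L^2\,dG.$$

Together with $P_n\ge h^{2p}P(G)$, this shows that the sequence is regular. Lemma A.5 gives the conclusion. ∎

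*Proof of (b):* List $\mathcal G$ as $G_1,G_2,\dots$, with every member appearing infinitely often. Take $L_k$ from Lemma A.6 for $G_k$, with $\eta=1/k$, and let $C_k\ge1$ be its constant in Lemma A.2. Convolve $G_k$ with a smooth probability density supported in $[0,\delta_k]$, to obtain $G_k'$. Take $\delta_k\le1/k$ so small that

$$b_{L_k}^2+\int\hat L_k^2\,dG_k'<P(G_k)+1/k.$$

The process will have spectral measure $\Phi=\sum_{k\ge0}\Phi_k$ on $[0,\pi]$, so that $F_n$ is the image of $\Phi$ under $\theta\mapsto n\theta$. The measure $\Phi_0$ has a smooth density supported in $[1,2]$. Its mass is chosen last, to make the total $\sigma^2$. For $k\ge1$, $\Phi_k$ is $h_k^{2p}$ times the image of $G_k'$ under $\omega\mapsto\omega/N_k$, where $h_k=N_k/n_k$.

The integers $N_k$ and $n_k$ are chosen inductively. First take $N_k\ge kC_k$ so large that $\Phi_k$ is supported in $(0,1/k)$, and $T_{L_k}/N_k$ lies below the supports of $\Phi_0,\dots,\Phi_{k-1}$. Then take $n_k>n_{k-1}$ so large that:

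1. $h_k\le1/(kC_k)$;
2. the density of $\Phi_k$ and its first $k$ derivatives are bounded by $2^{-k-1}\sigma^2$;
3. $\Phi_k[0,\pi]\,\sup\hat L_l^2\le2^{-k}h_l^{2p}$ for $1\le l<k$.

By condition 2, the components with $k\ge1$ have total mass at most $\sigma^2/2$. Also, the even periodic extension of the density of $\Phi$ is infinitely differentiable and vanishes at zero. So $\rho$ decays faster than any power, and $1+2S_\rho=0$.

Since $\Phi$ has no atom at zero, $P_n\to0$. If $P_n\le M^2n^{-2p}$ along a subsequence, then $b\le Mn^{-p}$, and so $v\ge\int(1-M\theta^p)_+^2\,d\Phi$. The right side is a positive constant, because $\Phi$ charges every neighborhood of zero. This is a contradiction, so the process is regular.

Apply Lemma A.2 with $n=n_k$, kernel $L_k$ and bandwidth $h_k$. The components $\Phi_0,\dots,\Phi_{k-1}$ contribute nothing to the integral. By condition 3, the components after $\Phi_k$ contribute at most $2^{-k}h_k^{2p}$. Hence

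$$h_k^{-p}(R_{n_k}^L)^{1/2}\le\{P(G_k)+1/k+2^{-k}\}^{1/2}+2/k.$$

Now fix $K\in\mathcal K$ and $G\in\mathcal G$, and let $k\to\infty$ through the indices with $G_k=G$. Since $F_{n_k}\ge(G_k')^{[h_k]}$, Lemma A.5 gives $\liminf h_k^{-2p}R_{n_k}(K)\ge Q_K(G)$. Thus

$$\limsup_nR_n(K)/R_n^L\ge Q_K(G)/P(G).$$

Take the supremum over $\mathcal G$ and combine with (a). ∎

### A.4 Proofs of Theorems 3 and 4

*Proof of Theorem 3:* If (14) holds, Lemma A.1 with $\nu$ concentrated at 1 gives $\Gamma(K)\le\kappa^2$.

Conversely, let $\gamma=\Gamma(K)<\infty$, take $\nu$ from Lemma A.1, and put $\bar K=\int K_s\,d\nu(s)$. For $s\ge T_K$ we have $|K_s(t)|\le Cs^{p+1}(1+|t|)^{-p-2}$, and $\int s^{p+1}\,d\nu<\infty$. So $\bar K\in\mathcal K$. By (A.1) and the Cauchy–Schwarz inequality, $\bar K$ satisfies (14) with $\kappa=\sqrt\gamma$. This proves the first assertion.

For the lower bound we may suppose $T_K=1$. Following Favard, take

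$$g(t)=\frac4\pi\sum_{k\ge0}\frac{(-1)^k\cos((2k+1)t)}{(2k+1)^{p+1}}.$$

Then $|g^{(p)}|=1$ almost everywhere, $\int Kg=0$ and $g(0)=A_p$. By (3), $b_K\ge A_p$, and (12) gives $\Gamma(K)\ge A_p^2\ge\pi^4/64>1.52$.

For the upper bound we recall the classical construction, whose version on the line is due to Sz.-Nagy (1939). Put

$$q(\xi)=\sum_{k\ge0}\frac{(-1)^k}{(2k+1+|\xi|)^p}=\frac1{(p-1)!}\int_0^\infty\frac{u^{p-1}e^{-|\xi|u}}{2\cosh u}\,du.$$

As a mixture of Cauchy characteristic functions, $q$ is the transform of an integrable function $q_0\ge0$. The function $\mu(t)=2q_0(t)\cos t$ has transform $q(\omega-1)+q(\omega+1)$, which telescopes to $\omega^{-p}$ for $|\omega|\ge1$. The Fourier series of $\operatorname{sgn}\cos t$ converges boundedly, so

$$\int|\mu|=\int\mu(t)\operatorname{sgn}(\cos t)\,dt=\frac4\pi\sum_{k\ge0}\frac{(-1)^k\hat\mu(2k+1)}{2k+1}=A_p.$$

Let $\Lambda(\omega)=1-\omega^p\hat\mu(\omega)$. It is continuous, smooth on $(-1,1)$, and zero elsewhere. For $0<\omega\le1$,

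$$\Lambda(\omega)=\omega^p\sum_{k\ge0}(-1)^k\{(2k+\omega)^{-p}-(2k+2-\omega)^{-p}\}.$$

The terms in braces are nonnegative and decrease with $k$. Since $\omega(2-\omega)\le1$,

$$0\le\Lambda(\omega)\le1-\Big(\frac\omega{2-\omega}\Big)^p\le1-\omega^{2p}.$$

To obtain K2, let $\hat K(\omega)$ be the average of $\Lambda(s\omega)$ against a smooth probability density supported in $1\le s\le1+\eta$. This transform is smooth and compactly supported. So $K\in\mathcal K$, with $T_K\le1$ and $b_K\le(1+\eta)^pA_p$. Any nonincreasing upper bound for $\Lambda$ on $[0,\infty)$ also bounds $\hat K\ge0$. Apply (13) and let $\eta\to0$. Since $A_p^2<1.6212$,

$$\Gamma_p\le\max_{0\le u\le1}\{1.6212\,u+(1-u)(1+u)^2\}.$$

At $u=2/3$ this function is less than $2.007$, and its derivative is less than $0.05$ in absolute value. Its second derivative is at most $-2$ throughout. The maximum is therefore less than $2.007+0.05^2/4<2.01$.

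For $p=2$ the series sums to $\Lambda=z^2\cos z/\sin^2z$, with $z=\pi\omega/2$. With $u=\omega^2$, the Euler products for the sine and cosine give

$$\log\frac{\Lambda}{1-u}=\sum_{m\ge1}\frac{u^m}m\sum_{k\ge1}\{2(2k)^{-2m}-(2k+1)^{-2m}\}.$$

All coefficients are positive, and the limit at $u=1$ is $\log(\pi^3/16)$. Hence $\Lambda\le(1-u)(\pi^3/16)^u$, and this bound decreases on $[0,1]$. As before,

$$\Gamma_2\le\max_{0\le u\le1}\{1.5221\,u+(1-u)e^{1.3233u}\}.$$

This function is concave. At $u=0.7$ it is less than $1.824$, with derivative less than $0.001$ in absolute value. So $\Gamma_2<1.83$. ∎

*Proof of Theorem 4:* We first recall Bohman's inequality, with its case of equality. Let $K\in\mathcal K$ be nonnegative, with $T_K=1$. The transform of $g(t)=(t^2-\pi^2)K(t)$ vanishes for $|\omega|\ge1$. By Poisson summation,

$$2b_K-\pi^2=\int g=2\pi\sum_{k\in\mathbb Z}g((2k+1)\pi)\ge0.$$

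If equality holds, $K$ has zeros of order at least two at $\pm3\pi,\pm5\pi,\dots$. Then $(z^2-\pi^2)^2K(z)/\cos^2(z/2)$ is entire. It has polynomial growth, because $|K(z)|\le Ce^{|\operatorname{Im}z|}$. By K2 it is bounded on the multiples of $2\pi$. It is therefore constant, and $K=B$.

By (12) and rescaling, every nonnegative kernel that is not a rescaling of $B$ has $\Gamma(K)>\pi^4/4$. Also $b_B=\pi^2/2$, so $\Gamma(B)\ge\pi^4/4$.

On $[0,1]$ we have $\hat B'(\omega)=-\pi(1-\omega)\sin\pi\omega$. Hence

$$0\le\hat B(\omega)\le\tfrac\pi2(1-\omega)^2\le\tfrac\pi2(1-\omega^2).$$

So (14) holds with $\kappa=\pi^2/2$, and $\Gamma(B)=\pi^4/4$.

For a regular sequence take $\lambda=\max\{b^{1/2},1/(\pi n)\}$. Since $\pi^2/4<\pi^4/16$,

$$b_B^2\lambda^4+\int\hat B(\lambda\omega)^2\,dF_n\le\frac{\pi^4}4\Big(b^2+\frac v4\Big)+O(n^{-4}).$$

Theorem 1(a), Lemma A.2 and (4) now give the last assertion. ∎

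### A.5 Proofs of Theorem 5 and Corollary 5.1

*Sufficiency:* Suppose $\sum1/\psi(m)<\infty$. Replacing $\psi(u)$ by $\min\{\psi(u),(1+u)^2\}$ preserves convergence and strengthens (15), so assume $\psi(u)\le(1+u)^2$.

We use an infinite convolution, as in Ingham (1934). Let $a_j$ be proportional to $1/\psi(j)$, with $\sum_{j\ge1}a_j=\frac14$. Define

$$\hat K(z)=\hat M(z)\prod_{j\ge1}\frac{\sin a_jz}{a_jz},$$

where $M$ is even, smooth, supported in $(-\frac14,\frac14)$, and has integral 1. The even moments of $M$ up to order $p$ can be chosen successively so that $K$ has order exactly $p$. Then $K\in\mathcal K$ is smooth and supported in $(-\frac12,\frac12)$.

In the strip $|\operatorname{Im}z|\le1$ we have $|\hat M(z)|\le C|z|^{-2}$, and the $j$th factor of the product is at most $e^{a_j}\min\{1,1/|a_jz|\}$ in modulus. So $|\hat K(z)|\le Ce^{-m}|z|^{-2}$ there whenever $|z|\ge e/a_m$. Put $\omega_m=1+e/a_m=O(\psi(m))$. Cauchy's estimate gives

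$$|\hat K^{(l)}(\omega)|\le Ce^{-m}\omega^{-2}\qquad(|\omega|\ge\omega_m,\ 0\le l<p). \tag{A.3}$$

For a regular sequence let

$$r=R_n^*,\qquad m=\lfloor\log(1/r)\rfloor,\qquad\Omega=(2\sqrt r)^{-1/p},\qquad\lambda=\omega_m/\Omega.$$

Then $\Omega=o(n)$ and $\lambda\to0$. For large $n$, Theorem 1(a) gives $b\le\sqrt r$ and $v\le4r$, so $F_n[0,\Omega]\le16r$. The window lies in $(0,1)$, and Poisson summation gives

$$\hat w(\omega)=\sum_{k\in\mathbb Z}e^{2\pi inkx}\hat K(\lambda(\omega+2\pi nk)).$$

By (A.3), $|\hat w|\le C$ on $[0,\Omega]$ and $|\hat w|\le Ce^{-m}$ on $[\Omega,\pi n]$. The variance is thus $O(r)$.

Evaluate the same formula and its derivatives at zero. This shows that $\sum w_j=1+O(e^{-m})$, and that $\sum w_j(j/n-x)^l=O(e^{-m})$ for $1\le l<p$. All derivatives of order at most $p$ are uniformly bounded on $\mathcal F$, so Taylor's formula gives $\beta=O(\lambda^p+e^{-m})$. Since $\lambda^{2p}=4r\omega_m^{2p}$, (15) follows.

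The lower bounds rest on one more lemma.

**Lemma A.7:** Let $K\in\mathcal K$ be supported in $[-\frac12,\frac12]$, and put

$$V(t)=\int_1^2\hat K(tu)^2\,du,\qquad U(\Omega)=\min_{t\ge0}\{(t/\Omega)^{2p}+V(t)\}.$$

For any unbounded set $S\subset[1,\infty)$, there are $\Omega_n\in S$ tending to infinity, and a regular sequence, such that for large $n$

$$R_n^*\asymp\Omega_n^{-2p},\qquad R_n(K)\ge cU(\Omega_n).$$

*Proof:* First fix $\Omega\ge1$. For large $n$, let $F_n$ be uniform on $[\Omega,2\Omega]$ with mass $\sigma^2$. Taking $b=\Omega^{-p}$ in (7) gives $P_n\le\Omega^{-2p}$. For any $b$, either $b\ge\frac12(2\Omega)^{-p}$ or the integral in (7) is at least $\sigma^2/4$. So $P_n\asymp\Omega^{-2p}$, with constants free of $\Omega$.

Consider bandwidths tending, along a subsequence, to $\lambda_0\in[0,\infty]$. There are three cases.

- If $\lambda_0>\min(x,1-x)$, then Lemma A.4(i) gives $\beta\ge c$ eventually.
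- If $\lambda_0=0$, then Lemma A.4(ii) shows that the risk is at least $\beta^2+\sigma^2(1-\beta)_+^2-o(1)\ge c$.
- Otherwise, Lemma A.4(i) and (iii) show that the lower limit of the risk is at least $c\lambda_0^{2p}+\sigma^2V(\lambda_0\Omega)$.

Since $0<U(\Omega)\le V(0)=1$, it follows that $\liminf_nR_n(K)\ge cU(\Omega)$, with $c$ free of $\Omega$.

Now let $\Omega_n$ increase to infinity through $S$, so slowly that $\Omega_n=o(n)$ and $R_n(K)\ge\frac c2U(\Omega_n)$. Corollary 1.1 gives regularity and the order of $R_n^*$. ∎

*Necessity:* Suppose $\sum1/\psi(m)=\infty$, and let $K\in\mathcal K$ have bounded support. After rescaling, Lemma A.7 applies.

By Paley and Wiener (1934, Theorem XII), the transform of a nonzero square-integrable function that vanishes on a half-line has a logarithmic modulus integrable against $(1+\omega^2)^{-1}$. So

$$\int_1^\infty\log^+(1/|\hat K(\omega)|)\,\omega^{-2}\,d\omega<\infty. \tag{A.4}$$

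The function $V$ is continuous and positive, and tends to zero at infinity. Hence $t_m=\min\{t\ge0:V(t)\le e^{-m}\}$ is finite and tends to infinity. For large $m$, Markov's inequality shows that $\hat K^2\le e^{-m/2}$ on at least half of $[t_m,2t_m]$. Therefore

$$\int_1^\infty\mathbf 1\{4\log(1/|\hat K(\omega)|)\ge m\}\,\omega^{-2}\,d\omega\ge\frac1{8t_m}.$$

Summing over $m$ and using (A.4) gives $\sum1/t_m<\infty$. The same holds for $t_m'=\min(t_m,m^2)$. But $\sum1/\psi(3m)=\infty$ by monotonicity. So $t_m'/\psi(3m)\to\infty$ along a subsequence.

Apply Lemma A.7 to the values $\Omega=e^{m/p}$, with $m$ in this subsequence. Then $R_n^*\asymp e^{-2m}$, so $\log(1/R_n^*)\le3m$ eventually. Considering $t<t_m$ and $t\ge t_m$ separately gives, for large $m$,

$$U(\Omega)\ge\min\{e^{-m},\,t_m^{2p}e^{-2m}\}\ge(t_m')^{2p}e^{-2m}.$$

Thus (15) fails. ∎

*Proof of Corollary 5.1:* With $z=\omega/2$, the uniform, triangular and quadratic kernels on $[-\frac12,\frac12]$ have transforms

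$$\frac{\sin z}z,\qquad\frac{4\sin^2(z/2)}{z^2},\qquad\frac{3(\sin z-z\cos z)}{z^3}.$$

Hence $V(t)\ge c(1+t)^{-2k}$, with $k=1,2,2$ respectively. Minimizing over $t$ gives $U(\Omega)\ge c\,\Omega^{-4k/(2+k)}$. Lemma A.7 then gives $R_n(K)\ge c(R_n^*)^{k/(2+k)}$. ∎
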